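# On the Best Achievable Efficiency of Nash Equilibria in Charging Games with Private Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known efficiency bounds for electric vehicle charging games concern particular tariffs. We study the best bound that any billing rule can guarantee for $M$ vehicles and $n$ time slots, when charging power is bounded and the constraints are private and possibly nonconvex. A bill may be an arbitrary function of all the schedules. We show that i) for Lipschitz convex costs that grow linearly in some direction, the optimal loss under the worst base demand equals the modulus of smoothness of the cost at scale $M^{-1/2}$, for large $M$ and up to constants and a factor $\ln(2n)$; ii) for the peak load with flat base demand and large $M\ge n$, it has order $\sqrt{\ln n/M}$; iii) for increasing separable generation costs, either smooth and strongly convex or piecewise affine and convex, its leading constant as $M\to\infty$ is explicit, up to an error that vanishes for long horizons. In each case the upper bound is achieved by a common price that depends only on the total demand.

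## I. Introduction

An operator who wants a fleet of electric vehicles to charge at convenient times rarely knows what each vehicle can do. It can announce how electricity will be billed and let the owners respond. The result is a game, and the operator would like all of its equilibria to be nearly optimal, whatever fleet is connected.

Ma, Callaway and Hiskens [1] proved optimality for large homogeneous fleets, and [2], [3] treat heterogeneous ones. Paccagnan, Parise and Lygeros [4] allow general convex constraints. They bound the loss by $O(M^{-1/2})$ for linear and monomial prices, recommend monomial prices to the operator, and close by asking about other cost functions for the agents. These works analyze given rules, and do not say how much better another rule could be.

With convex constraints and a smooth cost the question is trivial: billing in proportion to the social cost removes all inefficiency, as in [5]. Actual constraints are often nonconvex, because of minimum currents or uninterruptible sessions [6]. Actual costs are often nonsmooth, because of capacity limits and merit-order dispatch. Both that rule and marginal-cost pricing can then stay inefficient for arbitrarily large $M$ (Section IV).

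The closest design results concern resource allocation and congestion games. Linear programs give the optimal rules among those that act on each resource separately [7], [8], in the worst case over any number of resources. Lower bounds for wider classes of rules have been derived from computational or communication hardness [9], [10]. At a fixed horizon computation is not the obstacle, since convex relaxation and rounding have an error of smaller order than the losses found below.

The aim of this paper is to determine the efficiency achievable at a *fixed horizon* by *arbitrary billing rules*. Our contributions are the following.

1. For Lipschitz convex costs that grow linearly in one direction, we determine the optimal rate in $M$ under the worst base demand. Every exponent between $1/2$ and $1$ occurs.
2. For the peak load, we give a price whose loss is at most $\sqrt{\ln n/M}$. For flat base demand and large $M\ge n$, no rule improves on this by more than a universal factor.
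3. For the smooth and the piecewise affine generation costs of Assumption 2, prices that depend on the instantaneous demand have asymptotic loss at most $\Gamma/M$ and $\Gamma/\sqrt M$ respectively, with $\Gamma$ explicit. No rule lowers $\Gamma$ by more than $O(n^{-1/12})$.

The lower bounds are the main novelty. They require no continuity, anonymity, separability or budget balance, and we know of no earlier bound of this kind. They rest on one observation: under any rule, a vehicle prefers the first of two exchangeable random schedules at most half of the time. The way we exploit it, including a Beta prior, borrows from fingerprinting arguments in differential privacy [11]. The upper bounds use the smoothness argument of [12].

**Organization.** Section II defines the model, Section III states the results, and Section IV gives examples. The proofs are in the Appendices.

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $z_+=\max\{z,0\}$, and $\partial J$ is the subdifferential. A bar denotes an average over the agents, as in $\bar r=\frac1M\sum_i r^i$.

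## II. Problem formulation

Agent $i\in\{1,\dots,M\}$ chooses a schedule $x^i$ in a nonempty compact set $\mathcal X^i\subseteq[0,1]^n$, which need not be convex. We call $(\mathcal X^i)_i$ a *fleet*. With $\sigma(x)=\frac1M\sum_i x^i$ and net base demand $d\in\mathbb R^n$, the social cost is $J(\sigma(x)+d)$, where $J:\mathbb R^n\to\mathbb R$ is convex.

A *billing rule* $B$ is any collection of functions $B^i:[0,1]^{Mn}\to\mathbb R$. It may depend on $J$, $d$ and $M$, but not on the fleet. A *price function* $p:\mathbb R^n\to\mathbb R^n$ defines the rule $B^i(x)=p(\sigma(x)+d)^\top x^i$ studied in [4].

### A. Nash equilibrium, social optimizer and efficiency loss

**Definition 1.** A feasible profile $x_N$ is a *Nash equilibrium* if $B^i(x_N)\le B^i(a,x_N^{-i})$ for all $i$ and all $a\in\mathcal X^i$. A feasible profile $x_S$ is a *social optimizer* if it minimizes the social cost.

**Definition 2.** The *loss* of a rule and the *optimal loss* are
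$$\mathcal L_M(B,d)=\sup\big[J(\sigma(x_N)+d)-J(\sigma(x_S)+d)\big],\qquad \mathcal L_M^*(d)=\inf_B\mathcal L_M(B,d).$$
The supremum is over all fleets and all their Nash equilibria.

Fleets with two schedules per vehicle give the same supremum, since only $x_N^i$ and $x_S^i$ matter. If $0<J_{\min}\le J\le J_{\max}$ on $d+[0,1]^n$, the worst-case price of anarchy of $B$ lies between $1+\mathcal L_M/J_{\max}$ and $1+\mathcal L_M/J_{\min}$.

**Remark 1.** Our lower bounds exhibit pure equilibria. Our upper bounds also hold in expectation for mixed and coarse correlated equilibria of finite fleets, so they do not rely on the absence of pure ones. Nonconvexity cannot be dropped from the lower bounds. On convex sets, charging everyone a differentiable convex approximation of $J$ makes the loss arbitrarily small.

We use the *modulus of smoothness*
$$\omega(\tau)=\sup_{y\in\mathbb R^n,\ \|u\|_\infty\le\tau}\ \tfrac12\big[J(y+u)+J(y-u)\big]-J(y).$$
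It is nondecreasing, and
$$\omega(\lambda\tau)\le\lambda\,\omega(\tau)\quad(0\le\lambda\le1),\qquad \omega(\lambda\tau)\le\lceil\lambda\rceil^2\omega(\tau)\quad(\lambda\ge0).\tag{1}$$
The first bound follows from convexity. The second holds because a second difference with step $ku$ is a sum of $k^2$ second differences with step $u$.

## III. Optimal efficiency for finite and large populations

### A. General convex cost

**Assumption 1.** $J$ is convex and $L$-Lipschitz for $\|\cdot\|_\infty$. There is $w$ with $\|w\|_\infty\le1$ such that $J(y+sw)=J(y)+s$ for all $y\in\mathbb R^n$ and $s\in\mathbb R$.

The main example is the overload $J(y)=\min\{s: y-s\mathbf 1\in\mathcal F\}$, where $\mathcal F\ne\mathbb R^n$ is any nonempty, closed, convex and downward closed capacity region. Here $w=\mathbf 1$ and $L=1$. Another example is any Lipschitz convex cost of $n-1$ slots, plus one slot with unit marginal cost. Some condition of this kind is needed for a lower bound: if $n=1$ and $J$ is increasing, a constant price has zero loss.

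**Theorem 1 (Optimal rate).** *Suppose that Assumption 1 holds.*

*a) For every $M$ there is a price function $p$ such that, for all $d$,*
$$\mathcal L_M(p,d)\le200\,\omega\Big(\sqrt{\ln(2n)/M}\Big).$$

*b) There are universal constants $c,M_0>0$ such that, for $M\ge M_0L^2$,*
$$\sup_d\mathcal L_M^*(d)\ge cL^{-2}\,\omega\big(1/\sqrt M\big).$$

**Remark 2.** By (1), the two bounds differ by a factor $O(L^2\ln(2n))$, which does not depend on $M$. Thus the optimal rate is $\omega(M^{-1/2})$, and price functions achieve it. Unless $J$ is affine, the rate lies between $1/M$ and $1/\sqrt M$. For $1<b\le2$, the cost $J(y)=f(y_1)+y_2$ with $f'(z)=\min\{1,z_+^{b-1}\}$ has rate $M^{-b/2}$.

### B. Peak load

Let $J(y)=\max_t y_t$ with $n\ge2$, so that $\omega(\tau)=\tau$. Consider the price
$$p_t(y)=\int_0^1\frac{\exp(s\eta y_t)}{\sum_{k}\exp(s\eta y_k)}\,ds,\qquad \eta=2\sqrt{M\ln n}.\tag{2}$$
This is the Aumann–Shapley price [13] of the smoothed peak $\eta^{-1}\ln\big(\frac1n\sum_t\exp(\eta y_t)\big)$.

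**Theorem 2 (Optimal peak shaving).**

*a) The price (2) satisfies $\mathcal L_M(p,d)\le\sqrt{\ln n/M}$ for all $M$ and $d$.*

*b) There are universal constants $c,M_0>0$ such that, if $M\ge M_0$ and $d$ is a multiple of $\mathbf 1$,*
$$\mathcal L_M^*(d)\ge c\sqrt{\ln\min\{n,M\}/M}.$$

**Remark 3.** It follows that the logarithm in Theorem 1a) cannot be removed. For even $n\ge4$, the lower bound also holds with $n/2$ in place of $n$ when all schedules deliver the same energy. To see this, take base demand $1$ on the first half of the slots and $0$ on the second, and restrict to schedules $(a,\mathbf 1-a)$.

### C. Generation cost

We now absorb the base demand into the cost of each slot and omit $d$.

**Assumption 2.** $J(z)=\frac1n\sum_t f_t(z_t)$. Each $f_t$ is convex on $[0,1]$, has slopes in $[1/K,K]$, and is extended to $\mathbb R$ along its end tangents. One of the following holds:

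- **(S)** every $f_t$ is $C^2$ on $[0,1]$, with $1/K\le f_t''\le K$;
- **(P)** every $f_t$ is piecewise affine with finitely many pieces.

Case (P) describes merit-order dispatch. Let $\Delta_t(\theta)$ be the jump of $f_t'$ at $\theta$, and let $m(\theta)=\min\{\theta,1-\theta\}$. Define
$$\text{(S):}\quad \nu=1,\quad \gamma_t(\theta)=m(\theta)f_t''(\theta);\qquad\quad \text{(P):}\quad \nu=\tfrac12,\quad \gamma_t(\theta)=\Delta_t(\theta)\sqrt{\frac{m(\theta)}{2\pi}},$$
and set $\Gamma=\frac1n\sum_t\max_{\theta\in[0,1]}\gamma_t(\theta)$.

In case (S) we use the marginal cost $p_t(z)=f_t'(z_t)$. In case (P) we smooth its jumps. Let
$$\phi(\zeta)=\frac1{\sqrt{2\pi}}\int_0^\infty \exp(\zeta s-s^2/2)\,ds\quad(\zeta\le0),\qquad \phi(\zeta)=1-\phi(-\zeta)\quad(\zeta>0).$$
This $C^1$ function increases strictly from $0$ to $1$, has $\phi'(\pm\infty)=0$, and solves Stein's equation [14]
$$\zeta_+-\zeta\phi(\zeta)+\phi'(\zeta)=1/\sqrt{2\pi}.\tag{3}$$
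Let $\phi_M$ be the projection of $\frac12+(1+M^{-1/4})(\phi-\frac12)$ onto $[0,1]$. Summing over the breakpoints $\theta\in(0,1)$ of $f_t$, set
$$p_t(z)=f_t'(0)+\sum_\theta\Delta_t(\theta)\,\phi_M\bigg(\frac{z_t-\theta}{\sqrt{m(\theta)/M}}\bigg).\tag{4}$$

**Theorem 3 (Leading constant).** *Suppose that Assumption 2 holds, with $n$ fixed.*

*a) The prices above satisfy $\limsup_{M\to\infty}M^\nu\mathcal L_M(p)\le\Gamma$.*

*b) For a constant $C$ that depends only on $K$,*
$$\liminf_{M\to\infty}M^\nu\mathcal L_M^*\ge\Gamma-Cn^{-1/12}.$$

**Remark 4.** For long horizons, the operator therefore gains nothing at leading order from coupling slots, identifying vehicles or billing nonlinearly. Part b) is informative only when $n$ is large. The inequality behind part a) is a continuous analogue of the linear programs in [7], [8].

## IV. Application to charging of electric vehicles

*Case 1: monomial prices.* Take the price $\alpha(z_t+d_t)^k$ recommended in [4], with $\alpha,k>0$ and all $d_t$ in a fixed compact subset of $(0,\infty)$. Their social cost corresponds to $f_t(z)=\alpha(z+d_t)^{k+1}$, which satisfies (S). The price is proportional to $f_t'$. By Theorem 3, its leading constant is within $O(n^{-1/12})$ of the best over all billing rules.

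*Case 2: merit order.* Let $n=2$, $f_1(z)=z+2(z-\frac12)_+$ and $f_2(z)=2z$, with $M$ even. Half of the vehicles choose between $(1,0)$ and $(0,\frac12)$. The others choose between $(0,1)$ and $(1,0)$. If all take their first option the cost is $3/4$, and if all take their second it is $1/2$.

The first profile is an equilibrium under the prices $f_t'(z_t-)$, and also under the rule $B^i=J$. Both rules thus lose at least $1/4$ for every even $M$. The price (4) loses at most $(1+o(1))/\sqrt{4\pi M}$ on every fleet.

*Case 3: peak load.* Take $10^4$ vehicles with 7 kW chargers and $n=96$. Under (2), the total peak at any equilibrium exceeds the smallest feasible peak by at most $7\sqrt{M\ln n}$ kW. This is below 1.5 MW, out of 70 MW of connected power.

## V. Conclusions

We bounded the efficiency that any billing rule can guarantee when charging constraints are private and nonconvex. For the costs considered, common prices on the total demand match these bounds in the senses of Theorems 1–3. The exact constant for the peak load remains open, as does the exact constant in Theorem 3 for short horizons.

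## Appendix A: Bounds on the loss of a rule

**Lemma 1 (Upper bound).** *For $x,x'\in[0,1]^{Mn}$, write $y=\sigma(x)+d$, $y'=\sigma(x')+d$ and $e^i=x'^i-x^i$. Suppose that for all $x,x'$,*
$$J(y)-J(y')+p(y)^\top(y'-y)+\frac1M\sum_i\big[p(y+e^i/M)-p(y)\big]^\top x'^i\le\epsilon.\tag{5}$$
*Then $\mathcal L_M(p,d)\le\epsilon$.*

*Proof.* The terms containing $p$ add up to the average of $B^i(x'^i,x^{-i})-B^i(x)$. For $x'=x_S$ this is nonnegative at a Nash equilibrium. Its mean is nonnegative at a coarse correlated equilibrium. ∎

For the lower bounds, fix a rule $B$ and a finite set $\mathcal A\subset[0,1]^n$ of affine dimension at most $k$. Set
$$\ell=\mathcal L_M(B,d)+2\omega(k/M).$$

**Lemma 2 (Supporting price).** *To each $x\in\mathcal A^M$, with $\sigma=\sigma(x)$, one can assign $z\in[0,1]^n$, $q\in\partial J(z+d)$ and $r^1,\dots,r^M\ge0$ such that*
$$J(\sigma+d)-J(z+d)\le\ell,\qquad \bar r=q^\top(\sigma-z),\tag{6}$$
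*and every $a\in\mathcal A$ with $q^\top(x^i-a)>r^i$ satisfies $B^i(a,x^{-i})<B^i(x)$.*

*Proof.* Let $D^i=\{a\in\mathcal A:B^i(a,x^{-i})\ge B^i(x)\}$. Then $x$ is a Nash equilibrium of the fleet $(D^i)_i$. Let $z$ minimize $J(\cdot+d)$ over $\Sigma=\frac1M\sum_i\operatorname{conv}D^i$. There is $q\in\partial J(z+d)$ such that $z$ also minimizes $q^\top(\cdot)$ over $\Sigma$. Put $r^i=\max_{a\in D^i}q^\top(x^i-a)$. All claims except the inequality in (6) follow.

By the Shapley–Folkman lemma [15], $z=\frac1M\sum_iz^i$ with $z^i\in\operatorname{conv}D^i$, where $z^i\in D^i$ for all but $k$ indices. Replace each exceptional $z^i$ by a random point of $D^i$ with mean $z^i$. This gives a feasible average $z+Z$ with $\mathbb EZ=0$ and $\|Z\|_\infty\le k/M$. Jensen's inequality gives $\mathbb EJ(z+d-Z)\ge J(z+d)$. Hence the optimal cost of the fleet is at most
$$\mathbb EJ(z+d+Z)\le J(z+d)+2\omega(k/M).\qquad∎$$

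We now draw the profile at random. Fix $w\in\mathbb R^n$, $\beta>0$ and an integer $N$.

- The pairs $(\xi^i,\xi'^i)$ are finitely supported and independent across agents. Each has the same law as $(\xi'^i,\xi^i)$.
- The shifts $s^i,s'^i$ are independent of each other and of the pairs. They are uniform on the midpoints of $N$ equal cells of $[-\beta,\beta]$.

Suppose that $x^i=\xi^i+s^iw$ and $x'^i=\xi'^i+s'^iw$ lie in $\mathcal A$. Let $q$ and $r^i$ be assigned to $x$ by Lemma 2, and suppose that $q^\top w>0$. Write
$$\alpha=1/q^\top w,\qquad \hat q=\alpha q,\qquad u^i=\xi^i-\xi'^i.$$
Let $\Pi$ be the projection onto $[-\beta,\beta]$, and let $\psi(s)=s-\Pi(s)$. The function $\psi$ is odd, is $1$-Lipschitz and vanishes on $[-\beta,\beta]$.

**Lemma 3 (Exchange inequality).** *With $R(v)=\frac1M\sum_i\psi(s^i+v^\top u^i)$,*
$$\mathbb E\big[\hat q^\top\bar u-\alpha\bar r\big]\le\mathbb ER(\hat q)+\beta/N.\tag{7}$$

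*Proof.* Given $x^{-i}$, the pair $(x^i,x'^i)$ is exchangeable. Therefore $B^i(x'^i,x^{-i})<B^i(x)$ has probability at most $1/2$. By Lemma 2, this event occurs whenever
$$s'^i<s^i+\hat q^\top u^i-\alpha r^i.$$
The right side is independent of $s'^i$. For every $s$ we have $\mathbb P(s'^i<s)\ge\frac12+\frac{\Pi(s)}{2\beta}-\frac1{2N}$. Hence
$$\mathbb E\,\Pi\big(s^i+\hat q^\top u^i-\alpha r^i\big)\le\beta/N.$$
Now use $\Pi(s-\alpha r^i)\ge s-\psi(s)-\alpha r^i$ and $\mathbb Es^i=0$, and average over $i$. ∎

The next lemma bounds the loss from below by the cost of independent noise from the whole fleet, minus the cost of noise from a small part of it.

**Lemma 4 (Noise bound).** *Suppose that Assumption 1 holds. Let $0<\rho<1$ and $\delta=\rho/(8L)$, and let $v^1,\dots,v^M\in[-1,1]^n$ span a space of dimension at most $k$. Put $\tilde J(z)=J(d+\frac12\mathbf 1+z)-J(d+\frac12\mathbf 1)$. Let $\varepsilon^i$ be uniform signs and $I^i$ be Bernoulli$(\rho)$ variables, all independent. Then*
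$$\mathcal L_M^*(d)+2\omega\Big(\frac{k+1}M\Big)\ge\mathbb E\tilde J\Big(\frac\delta M\sum_i\varepsilon^iv^i\Big)-\mathbb E\tilde J\Big(\frac\delta M\sum_iI^i\varepsilon^iv^i\Big).\tag{8}$$

*Proof.* Fix a rule. Take $\beta=1/4$, $\xi^i=\frac12\mathbf 1+\delta\varepsilon^iv^i$ and $\xi'^i=\frac12\mathbf 1-\delta\varepsilon^iv^i$. Since $L\ge1$, the schedules lie in $[0,1]^n$. Their affine dimension is at most $k+1$. Put $Z=\frac\delta M\sum_i\varepsilon^iv^i$, so that $\bar u=2Z$ and $\sigma=\frac12\mathbf 1+Z+\bar sw$.

Let $\tilde J^*$ be the convex conjugate of $\tilde J$ and let $Q$ be its domain. Every $q\in Q$ has $\|q\|_1\le L$ and $q^\top w=1$, so $\alpha=1$. Fenchel's equality and (6) give
$$\tilde J(z-\tfrac12\mathbf 1)=q^\top Z+\bar s-\bar r-\tilde J^*(q).$$
Using (6) again, and $\bar r\ge0$,
$$\tilde J(Z)\le\ell+q^\top Z-\bar r-\tilde J^*(q)\le\ell+\tfrac12\big(q^\top\bar u-\bar r\big)-\tilde J^*(q).$$
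Lemma 3 then yields
$$\mathbb E\tilde J(Z)\le\ell+\frac1N+\mathbb E\sup_{q\in Q}\Big[\tfrac12R(q)-\tilde J^*(q)\Big].\tag{9}$$

The variables $\tilde s^i=\varepsilon^is^i$ are independent of the signs. As $\psi$ is odd,
$$\tfrac12R(q)=\sum_i\varepsilon^iF_i(q),\qquad F_i(q)=\frac{1}{2M}\psi\big(\tilde s^i+2\delta q^\top v^i\big).$$
Let $I^i_N$ be the indicator of $|\tilde s^i|>\beta-2\delta L$, and let $G_i(q)=\frac\delta MI^i_Nq^\top v^i$. If $I_N^i=0$, then $F_i$ vanishes on $Q$. In all cases $|F_i(q)-F_i(q')|\le|G_i(q)-G_i(q')|$ on $Q$.

Under this condition, the contraction principle [16] states that
$$\mathbb E\sup_q\Big[g(q)+\sum_i\varepsilon^iF_i(q)\Big]\le\mathbb E\sup_q\Big[g(q)+\sum_i\varepsilon^iG_i(q)\Big]$$
for any function $g$. Apply it given $\tilde s$, with $g=-\tilde J^*$. The last term of (9) is then at most $\mathbb E\tilde J(\frac\delta M\sum_iI_N^i\varepsilon^iv^i)$. As $N\to\infty$, $\mathbb P(I_N^i=1)\to\rho$. Taking the infimum over rules proves (8). ∎

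## Appendix B: Proofs of Theorems 1, 2 and 3

### Proof of Theorem 1

**a)** We smooth $J$ by a construction in the spirit of martingale renorming [17]. Let $U_0=J$ and
$$U_{k+1}(y)=\max_{\|u\|_\infty\le1/M}\tfrac12\big[U_k(y+u)+U_k(y-u)\big].$$
These functions are convex, Lipschitz and nondecreasing in $k$. Unrolling the recursion gives $U_M(y)=\mathbb EJ(y+Z)$, where $Z$ is a sum of $M$ martingale differences bounded by $1/M$ in $\|\cdot\|_\infty$.

Let $\tau=\sqrt{\ln(2n)/M}$. Azuma's inequality gives $\mathbb P(\|Z\|_\infty^2>s)\le2n\exp(-Ms/2)$, hence $\mathbb E\|Z\|_\infty^2\le5\tau^2$. By Jensen's inequality and (1),
$$U_M(y)-J(y)\le2\,\mathbb E\,\omega(\|Z\|_\infty)\le2(1+\sqrt5)^2\omega(\tau)=:V.$$

Set $\Phi=\frac1M\sum_{k=0}^{M-1}U_k$. Then $J\le\Phi\le J+V$. For $\|u\|_\infty\le1/M$, telescoping gives
$$\Phi(y+u)+\Phi(y-u)-2\Phi(y)\le2V/M.$$
Second differences with $\|u\|_\infty\le2/M$ are therefore at most $8V/M$.

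Choose any $p(y)\in\partial\Phi(y)$. The first three terms of (5) add up to at most $V$. The function $A(u)=\Phi(y+u)-\Phi(y)-p(y)^\top u$ is nonnegative, so $A(u)\le A(u)+A(-u)\le8V/M$ for $\|u\|_\infty\le2/M$. The subgradient inequality at $y+e^i/M$ gives
$$\big[p(y+e^i/M)-p(y)\big]^\top x'^i\le M\Big[A\Big(\frac{e^i+x'^i}M\Big)-A\Big(\frac{e^i}M\Big)\Big]\le8V.$$
Lemma 1 applies with $\epsilon=9V\le200\,\omega(\tau)$.

**b)** Apply Lemma 4 with $\rho=10^{-4}$, all $v^i=v$, and $k=1$. Let $\tau=\delta/(2\sqrt M)$.

The even part of $s\mapsto\tilde J(sv)$ is nonnegative and nondecreasing for $s\ge0$. By the Paley–Zygmund inequality, $|\sum_i\varepsilon^i|\ge\sqrt M/2$ with probability at least $3/16$. So the supremum over $d$ and $v$ of the first expectation in (8) is at least $\frac3{16}\omega(\tau)$.

Let $\lambda=2|\sum_iI^i\varepsilon^i|/\sqrt M$, so that $\mathbb E\lambda^2=4\rho$. By symmetry and (1), the second expectation is always at most
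$$\mathbb E\,\omega(\lambda\tau)\le\mathbb E[\lambda+4\lambda^2]\,\omega(\tau)\le\tfrac1{16}\omega(\tau).$$
For $M\ge(128/\delta)^2$, (1) also gives $2\omega(2/M)\le\frac1{16}\omega(\tau)$. Hence
$$\sup_d\mathcal L_M^*(d)\ge\tfrac1{16}\omega(\tau)\ge\tfrac{\delta^2}{256}\,\omega(M^{-1/2}).\qquad∎$$

### Proof of Theorem 2

**a)** The vector $p(y)$ is a probability vector, so $p(y)^\top y'\le J(y')$. Integrating in $s$,
$$p(y)^\top y=\frac1\eta\ln\Big(\frac1n\sum_t\exp(\eta y_t)\Big)\ge J(y)-\frac{\ln n}\eta.$$
At any point, the derivative of $p(\cdot)^\top x'^i$ in direction $e^i$ is $\int_0^1s\eta\operatorname{Cov}_s(x'^i,e^i)\,ds$. The covariance is over slots, weighted by the integrand of (2). It is at most $1/2$, because $x'^i\in[0,1]^n$ and $e^i\in[-1,1]^n$. Thus (5) holds with
$$\epsilon=\frac{\ln n}\eta+\frac\eta{4M}=\sqrt{\ln n/M}.$$

**b)** Here $L=1$ and $\tilde J(z)=\max_tz_t$. Let $k=\min\{n,\lfloor M^{1/4}\rfloor\}$. Draw the first $k$ coordinates of each $v^i$ as independent uniform signs, and repeat the $k$-th in the remaining slots. We average (8) over this choice.

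For $2\le k\le M$, the expected maximum of $k$ independent sums of $M$ signs is at least $c_0\sqrt{M\ln k}$, for a universal $c_0\in(0,1)$. For sums of $j$ signs it is at most $\sqrt{2j\ln k}$. These standard bounds and Jensen's inequality give
$$\mathcal L_M^*(d)\ge\delta\big(c_0-\sqrt{2\rho}\big)\sqrt{\frac{\ln k}M}-\frac{2(k+1)}M.$$
Take $\rho=c_0^2/8$. The last term is $O(M^{-3/4})$, and $\ln k\ge\frac18\ln\min\{n,M\}$ for $M\ge16$. ∎

### Proof of Theorem 3

**a)** Scaling the price by $1/n$ does not change the equilibria, so we can check (5) slot by slot. Drop the index $t$. Let $\sigma,\sigma'$ be the two averages, and let $T$ be the left side of (5) for $f$ and $p$. It suffices to show that $T\le M^{-\nu}(\max\gamma+o(1))$, uniformly in $x$ and $x'$.

Let $\Lambda$ be the Lipschitz constant of $p$ on $[\sigma,\sigma+1/M]$. Since $p$ is nondecreasing and $(e^i)_+x'^i\le\min\{x'^i,1-x^i\}$,
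$$T\le f(\sigma)-f(\sigma')+p(\sigma)(\sigma'-\sigma)+\frac\Lambda M\min\{\sigma',1-\sigma\}.\tag{10}$$

In case (S), this gives
$$T\le-\frac{(\sigma'-\sigma)^2}{2K}+\frac{f''(\sigma)+o(1)}M\big(m(\sigma)+|\sigma'-\sigma|\big)\le\frac{\gamma(\sigma)+o(1)}M.$$

In case (P), $\phi(\zeta)\le1/(\sqrt{2\pi}|\zeta|)$ for $\zeta<0$, so $\phi_M(\zeta)\in\{0,1\}$ for $|\zeta|\ge2M^{1/4}$. If $\sigma$ is farther than $3M^{-1/4}$ from every breakpoint, then $p(\sigma)=f'(\sigma)$ and $\Lambda=0$. Hence $T\le0$.

Otherwise, for large $M$, $\sigma$ is that close to exactly one breakpoint $\theta$. Put $\Delta=\Delta(\theta)$, $m=m(\theta)$, $\tau=\sqrt{m/M}$ and $\zeta=(\sigma-\theta)/\tau$. The function $f$ lies above the maximum of the two affine pieces that meet at $\theta$, with equality at $\sigma$. Moreover,
$$\Lambda\le\frac\Delta\tau\big(\phi'(\zeta)+o(1)\big),\qquad \min\{\sigma',1-\sigma\}\le m+o(1)+(\sigma'-\theta)_+.$$
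Substituting in (10),
$$\frac T\Delta\le\tau\big[\zeta_+-\zeta\phi_M(\zeta)+\phi'(\zeta)+o(1)\big]+(\sigma'-\theta)_+\Big[\frac\tau m\phi'(\zeta)-\big(1-\phi_M(\zeta)\big)\Big].$$
Since $\zeta\phi_M(\zeta)\ge\zeta\phi(\zeta)$, equation (3) bounds the first bracket by $1/\sqrt{2\pi}+o(1)$. The second bracket is positive only if $1-\phi_M(\zeta)=O(\tau)$. This forces $\zeta\to\infty$, hence $\phi'(\zeta)=o(1)$, so that bracket is at most $o(\tau)$. Thus $T\le M^{-1/2}(\gamma(\theta)+o(1))$.

**b)** Below, $C$ denotes constants that depend only on $K$. Limits are taken as $M\to\infty$ with $n$ and the $f_t$ fixed. Let $\Gamma'=\liminf M^\nu\mathcal L_M^*$. We may assume that $\Gamma'<\Gamma$, and we note that $\Gamma\le K$. Pass to a subsequence and choose rules with $M^\nu\mathcal L_M(B)\to\Gamma'$. We use Lemma 2 with $k=n$. Since $\omega(\tau)\le K\tau^{2\nu}$, also $M^\nu\ell\to\Gamma'$.

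*Step 1: the random profile.* Fix $0<\delta<1/4$. Choose $\theta_t\in[\delta,1-\delta]$ with $\gamma_t(\theta_t)\ge\max\gamma_t-K\sqrt\delta$. This is possible because $\gamma_t\le K\sqrt\delta$ outside that interval. Set $\lambda=\delta$ in case (S) and $\lambda=1$ in case (P). Define
$$\vartheta_t=\frac{\theta_t-\delta/2}{1-\delta},\qquad \kappa(h)=\frac1{\max\{h,1-h\}},\qquad \mu_t=\frac\lambda{\kappa(\vartheta_t)}.$$
Then $\vartheta_t,\mu_t\in(0,1)$ and $|\vartheta_t-\theta_t|\le\delta$.

Draw independent Beta variables $h_t$ with mean $\vartheta_t$ and parameter sum $M\mu_t/(1-\mu_t)$. Given $h$, draw pairs of bits $(b^i_t,b'^i_t)$, independently over $i$ and $t$. Both bits have mean $h_t$, and each of $(1,0)$ and $(0,1)$ has probability $m(h_t)$. Put
$$\xi^i=\tfrac\delta2\mathbf 1+(1-\delta)b^i,\qquad \xi'^i=\tfrac\delta2\mathbf 1+(1-\delta)b'^i,$$
and take $w=\mathbf 1$, $\beta=\delta/2$ and $N=M^2$. Lemma 3 holds given $h$, hence also unconditionally. The slope bounds give $\alpha\in[1/K,K]$ and $|\hat q|\le K^2/\sqrt n$.

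Let $g=\mathbb E[\bar u\mid x]$, so that $\mathbb Eg=0$. The subgradient inequality at $z$ and (6) give
$$J(\sigma)-J(\sigma-g)-\ell\le q^\top g-\bar r.$$
Multiply by $\alpha$ and take expectations. Since $\hat q$ is a function of $x$, (7) gives
$$\mathbb E\big[\alpha\big(J(\sigma)-J(\sigma-g)-\ell\big)\big]\le\mathbb ER(\hat q)+M^{-2}.\tag{11}$$

*Step 2: the limit law.* The profile $x$ determines all the $b^i$ and $s^i$. Direct computation and the Beta posterior give
$$\mathbb E[\bar u_t\mid x,h]=(1-\delta)\kappa(h_t)(\bar b_t-h_t),\qquad \mathbb E[\bar b_t-h_t\mid x]=\mu_t(\bar b_t-\vartheta_t).$$
The function $\kappa$ is Lipschitz, and both $h_t-\vartheta_t$ and $\bar b_t-h_t$ are $O(M^{-1/2})$ in every $L^j$, $j<\infty$. Therefore, in each of these norms,
$$g_t=\lambda(1-\delta)(\bar b_t-\vartheta_t)+O(1/M).$$
Also $\sigma_t-\theta_t=(1-\delta)(\bar b_t-\vartheta_t)+\bar s$, and $M\operatorname{Var}\bar b_t\to\vartheta_t(1-\vartheta_t)/\mu_t=m(\vartheta_t)/\lambda$. The central limit theorem gives
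$$\sqrt M\,(\sigma-\theta,\ g)\to(W+S\mathbf 1,\ \lambda W)\tag{12}$$
in law and with all moments. Here $S,W_1,\dots,W_n$ are independent centered Gaussians, with $\operatorname{Var}S=\delta^2/12$ and $\operatorname{Var}W_t=(1-\delta)^2m(\vartheta_t)/\lambda$.

*Step 3: the supporting price is nearly deterministic.* Let $q^0_t=f_t'(\theta_t-)/n$, and define $\alpha^0$ and $\hat q^0$ from $q^0$ as before. For large $M$,
$$\big(\mathbb E|q-q^0|^4\big)^{1/4}\le C\varrho,\qquad \varrho:=(\delta n)^{-1/2}M^{1/2-\nu}.\tag{13}$$
In case (P), this follows from $|q-q^0|\le K/\sqrt n$. In case (S), strong convexity and (6) give $|\sigma-z|^2\le2Kn\ell\le Cn/M$. Combining this with (12) and $|q-q^0|\le K|z-\theta|/n$ proves (13). In both cases,
$$|\alpha-\alpha^0|\le C\sqrt n\,|q-q^0|,\qquad|\hat q-\hat q^0|\le C|q-q^0|.$$

*Step 4: the left side of (11).* Write $M^\nu(J(\sigma)-J(\sigma-g))=H_1+H_2$, where $H_1=M^\nu g^\top q^0$. Then $\mathbb EH_1=0$, and (12) gives $\|H_1\|_{L^2}\le CM^{\nu-1/2}n^{-1/2}$ for large $M$. By Step 3,
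$$|\mathbb E[\alpha H_1]|=|\mathbb E[(\alpha-\alpha^0)H_1]|\le C(\delta n)^{-1/2}.\tag{14}$$

At distance $s$ from $\theta_t$, the function $f_t$ differs from its left tangent at $\theta_t$ by at most $Ks^{2\nu}$. Hence, by (12), $H_2$ converges in law and with all moments to $\frac1n\sum_tY_t$, where
$$\text{(S):}\quad Y_t=\tfrac12f_t''(\theta_t)\big[\lambda(2-\lambda)W_t^2+2\lambda W_tS\big],$$
$$\text{(P):}\quad Y_t=\Delta_t(\theta_t)\big[(W_t+S)_+-S_+\big].$$
Setting $S=0$ changes each $Y_t$ by at most $C\delta$ in $L^1$. The resulting variables are independent and have variance at most $C$. Their means are within $C\sqrt\delta$ of $\max\gamma_t$. Consequently,
$$\mathbb E|H_2-\Gamma|\le C\big(\sqrt\delta+n^{-1/2}\big)+o(1).\tag{15}$$

*Step 5: the right side of (11).* Condition on $h$. For fixed $v$, $R(v)$ is an average of independent copies of $F_v=\psi(s+v^\top u)$. These are centered, since $\psi$ is odd and $(s,u)$ is symmetric. For $v,v'$ in the ball $\mathcal V=\{|v|\le K^2/\sqrt n\}$,
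$$|F_v-F_{v'}|\le|(v-v')^\top u|\le\sqrt n\,|v-v'|.$$
The difference vanishes unless $|s|>\beta-|v^\top u|-|v'^\top u|$. Given $u$, this event has probability at most $2(|v^\top u|+|v'^\top u|)/\beta$. The coordinates of $u$ are independent, symmetric and bounded by one. The inequalities of Hölder and Khintchine therefore give
$$\mathbb E(F_v-F_{v'})^2\le C\varsigma^2|v-v'|^2,\qquad \varsigma=\delta^{-1/2}n^{-1/4}.$$

We now apply chaining [18]. Given $r>0$, cover $\{v\in\mathcal V:|v-\hat q^0|\le r\}$ by nets of mesh $2^{-j}r$ and size at most $(3\cdot2^j)^n$, starting with $\{\hat q^0\}$ for $j=0$. Link each point of net $j$ to a nearest point of net $j-1$. By Bernstein's inequality and a union bound, the largest increment of $R$ over these links has $L^2$ norm at most
$$C2^{-j}r\Big(\varsigma\sqrt{nj/M}+n^{3/2}j/M\Big).$$
Summing over $j\ge1$,
$$\Big\|\sup_{v\in\mathcal V,\ |v-\hat q^0|\le r}|R(v)-R(\hat q^0)|\Big\|_{L^2}\le Cr\Big(\varsigma\sqrt{n/M}+n^{3/2}/M\Big).$$
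This bound is uniform in $h$, so it also holds unconditionally.

Split according to the smallest $j\ge0$ with $|\hat q-\hat q^0|\le2^j\varrho$. By Step 3, the $j$-th event has probability at most $C16^{-j}$. Apply the Cauchy–Schwarz inequality on each event, with $r=2^j\varrho$, and sum. Since $\mathbb ER(\hat q^0)=0$,
$$M^\nu\,\mathbb ER(\hat q)\le CM^\nu\varrho\Big(\varsigma\sqrt{n/M}+n^{3/2}/M\Big)=C\delta^{-1}n^{-1/4}+o(1).\tag{16}$$

*Step 6: conclusion.* Multiply (11) by $M^\nu$ and insert (14)–(16). Since $\alpha\in[1/K,K]$, letting $M\to\infty$ gives
$$\Gamma-\Gamma'\le C\big(\sqrt\delta+\delta^{-1}n^{-1/4}\big).$$
The choice $\delta=n^{-1/6}/5$ completes the proof. ∎
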